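\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\LARGE\textsf{A sharp lower bound for characteristic functionals of diffusions and the limits of the Beckner-type Poincar\'e inequality on Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Beckner-type Poincar\'e inequality of Da Pelo, Lanconelli and Stan concerns convolutions of the Wiener measure. We study how far it extends to the laws of diffusions $dX_t=b(t,X_t)dt+dB_t$ in $\R^d$, where $b$ is smooth and its Jacobian is bounded together with all its derivatives. Our main result is a lower bound. Unless the drift is of Bene\v{s} type, the characteristic functional of $X$ on $[0,T]$ has modulus at least $\exp(-C\Vert\ell\Vert\log\Vert\ell\Vert)$ along a sequence of frequencies $\ell$ tending to infinity in the Cameron--Martin norm. Up to the constant $C$, this rate is attained by the drift $\sin x$, whereas Bene\v{s} drifts give Gaussian decay on every shorter time interval. It follows that, outside the Bene\v{s} class, the inequality fails for every parameter $\alpha<1$ and every constant. We then characterize the drifts for which it holds on all time horizons. An explicit example shows that, for general measures, the inequality does not imply the presence of any Gaussian convolution factor.
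\end{abstract}

\section{Introduction}

In 2014 Da Pelo, Lanconelli and Stan \cite{DLS} established the inequality
\begin{equation}\label{B}
\int_W f^2d\rho-\int_W f\circ_\alpha f\,d\rho\leq C\int_W\Vert Df\Vert_H^2d\rho
\end{equation}
with $C=1-\alpha$. Here $(H,W,\mu)$ is an abstract Wiener space, and the products $\circ_\alpha$ join the Wick product ($\alpha=0$) to the ordinary one ($\alpha=1$). The measure $\rho$ is assumed to be a convolution $\mu\star\nu$ whose density with respect to $\mu$ lies in the Potthoff--Timpel space $\mathcal{G}_{\sqrt{2/(1+\alpha)}}$. For $\rho=\mu$ one recovers Beckner's inequality \cite{Beckner}, and the case $\alpha=0$ is due to Lanconelli \cite{L}. The classical Poincar\'e and logarithmic Sobolev inequalities for convolutions are studied in \cite{WW} and, with dimension-free constants, in \cite{CCN}.

The papers \cite{DLS} and \cite{L} give only sufficient conditions for (\ref{B}). On the classical Wiener space, the most natural candidates for an extension are the laws $\rho_T$ on $[0,T]$ of the diffusions
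\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+dB_t,\qquad X_0=0\in\R^d.
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(A)] $b$ is smooth on $[0,T]\times\R^d$, and its Jacobian $\nabla b=(\partial_jb_i)_{i,j}$ is bounded together with all its derivatives in $(t,x)$.
\end{itemize}
The answer depends on the two fields
\begin{equation}\label{fields}
\Omega:=\nabla b-(\nabla b)^{\top},\qquad J:=\partial_tb+\tfrac12\Delta b+(\nabla b)^{\top}b.
\end{equation}
They are a form of the reciprocal characteristics of Clark \cite{Clark} and Krener \cite{Krener}, which determine the bridges of $X$; see also \cite{RT}. We say that $b$ is of \emph{Bene\v{s} type} on $[0,T]$ if, for every $t\in[0,T]$, the map $\Omega(t,\cdot)$ is constant and the map $J(t,\cdot)$ is affine. For a scalar drift $b(x)$ this is the condition of \cite{Benes} that $b'+b^2$ be a polynomial of degree at most two. Affine drifts are examples, and so is $\tanh x$, which produces Brownian bridges \cite{BL}.

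Our aim is to prove a lower bound for the characteristic functional $\widehat\rho_T(\ell)=\int e^{i\langle w,\ell\rangle}d\rho_T(w)$. If $b$ satisfies (A) and is not of Bene\v{s} type, then
\begin{equation}\label{lower}
\limsup_{\Vert\ell\Vert_H\to\infty}\ \frac{\log|\widehat\rho_T(\ell)|}{\Vert\ell\Vert_H\log\Vert\ell\Vert_H}>-\infty.
\end{equation}
For $b(x)=\sin x$ this upper limit is strictly negative, so the normalization is the correct one. For Bene\v{s} drifts, $\widehat\rho_{T'}$ has Gaussian decay whenever $T'<T$. These statements form Theorem \ref{main}. They exhibit a gap: under (A), a bound $|\widehat\rho_T(\ell)|\leq Ce^{-c\Vert\ell\Vert_H^p}$ with any $p>1$ improves by itself to $p=2$ on every shorter interval.

For $\alpha<1$, inequality (\ref{B}) forces Gaussian decay of $\widehat\rho$. By (\ref{lower}) it therefore fails outside the Bene\v{s} class, and by a very wide margin (Corollary \ref{cor}). The same bound shows that the Girsanov density then belongs to no space $\mathcal{G}_\lambda$ with $\lambda>1$. It also leads to an explicit description of the drifts for which (\ref{B}) holds for all $T$ (Theorem \ref{class}). If the drift does not depend on time, this happens exactly when every $\rho_T$ has the form $\mu\star\nu$. In that class, then, the convolution hypothesis of \cite{DLS} is necessary.

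Upper bounds for oscillatory integrals on Wiener space can be obtained by complex translations, as in Malliavin and Taniguchi \cite{MT}, and we treat the drift $\sin x$ in this way. We are not aware of an earlier lower bound like (\ref{lower}). Its proof cannot rely on a Gaussian factor of $\rho_T$, because neither Fourier decay nor (\ref{B}) provides one (Proposition \ref{example}). We use instead the fact that $\Omega$ and $J$ can be read off from short bridges, an idea which goes back to \cite{Krener}. The Markov property allows us to multiply $N$ such observations, and we arrange for the product to have $5N$ zeros in a fixed interval. If (\ref{lower}) failed, this product would essentially contain only frequencies of size $o(N)$, which is too little for so many zeros. The last step is the classical argument with an auxiliary function and Jensen's formula.

Section 2 fixes the notation. Section 3 contains three preliminary propositions and the main theorem, followed by the classification and the example.

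\section{Framework}

We refer to \cite{Bogachev} for Gaussian measures and to \cite{PT} for the spaces $\mathcal{G}_\lambda$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Gaussian factors and the $\alpha$-products}

Let $(H,W,\mu)$ be an abstract Wiener space. We regard $W^*$ as a subspace of $H$ and put $e_\ell(w):=e^{i\langle w,\ell\rangle}$ for $\ell\in W^*$. For a probability measure $\rho$ on $W$ we write $\widehat\rho(\ell):=\int e_\ell\,d\rho$. Let $\mu_\sigma$ be the image of $\mu$ under $w\mapsto\sqrt\sigma\,w$.

A probability measure $\gamma$ is a \emph{factor} of $\rho$ if $\rho=\gamma\star\nu$ for some probability measure $\nu$. This relation passes to weak limits of both $\gamma$ and $\rho$, since tightness of $(\gamma_n)$ and $(\gamma_n\star\nu_n)$ implies tightness of $(\nu_n)$ \cite[Theorem III.2.1]{P}.

We write $f_n$ for the projection of $f\in\mathcal{L}^2(W,\mu)$ on the $n$-th Wiener chaos. For $\lambda>1$, the space $\mathcal{G}_\lambda$ consists of those $f$ for which $\sum_n\lambda^{2n}\Vert f_n\Vert_2^2<\infty$.

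Let $\mathcal{T}$ be the space of real valued finite linear combinations of the $e_\ell$. On these functions the product of \cite{DLS} is given by bilinearity and
\begin{equation}\label{product}
e_\ell\circ_\alpha e_k=e^{(1-\alpha)\langle\ell,k\rangle_H}e_{\ell+k},\qquad\alpha\in[0,1].
\end{equation}
We say that $\rho$ satisfies (\ref{B}) if the inequality holds for all $f\in\mathcal{T}$. This makes sense for every $\rho$. Since $\mathcal{T}$ is contained in all the Sobolev spaces $\mathbb{D}^{k,p}$, our negative results apply also to the formulation in \cite{DLS}.

\subsection{Diffusions and their short bridges}

When dealing with (\ref{sde}), we take for $W$ the continuous paths $w:[0,T]\to\R^d$ with $w_0=0$, and for $\mu$ the Wiener measure. Thus $\Vert h\Vert_H^2=\int_0^T|\dot h|^2dt$. By Girsanov's theorem $\rho_T$ is equivalent to $\mu$, with density
\[
\xi(w)=\exp\Big\{\int_0^Tb(t,w_t)\cdot dw_t-\frac12\int_0^T|b(t,w_t)|^2dt\Big\}.
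\]
Under (A), the field $\Omega$ is bounded, while $J$, $b$ and the time derivatives of $b$ are $O(1+|x|)$.

Let $\beta$ be a standard Brownian bridge in $\R^d$ on $[0,1]$. It is a semimartingale, with $d\beta_r=d\widetilde B_r-\beta_r(1-r)^{-1}dr$ for a Brownian motion $\widetilde B$. By Fernique's theorem,
\[
S:=\sup_r|\beta_r|+\int_0^1\frac{|\beta_r|}{1-r}dr
\]
satisfies $\E e^{cS^2}<\infty$ for some $c>0$. For $0\leq s<s+\tau\leq T$ and $x,y\in\R^d$, put $\omega_r:=x+r(y-x)+\sqrt\tau\beta_r$ and
\[
L:=\int_0^1b(s+\tau r,\omega_r)\cdot d\omega_r-\frac\tau2\int_0^1|b(s+\tau r,\omega_r)|^2dr.
\]
For a bounded functional $g$ of the bridge we define
\[
K^g_{s,\tau}(x,y):=e^{-|y-x|^2/(2\tau)}\,\E\big[g(\beta)e^L\big].
\]
Let $\beta^{s,\tau}_r:=\tau^{-1/2}\big(X_{s+\tau r}-(1-r)X_s-rX_{s+\tau}\big)$. Girsanov's theorem and conditioning on the endpoint give, for bounded $f$,
\begin{equation}\label{kernel}
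\E\big[g(\beta^{s,\tau})f(X_{s+\tau})\,\big|\,X_s=x\big]=(2\pi\tau)^{-d/2}\int_{\R^d}K^g_{s,\tau}(x,y)f(y)dy.
\end{equation}
In particular $(2\pi\tau)^{-d/2}K^1_{s,\tau}$ is the transition density.

\section{Main results}

The link between (\ref{B}) and characteristic functionals is obtained by testing a single cosine.

\begin{proposition}\label{cosine}
Let $\rho$ be a probability measure on $W$, let $\alpha\in[0,1[$ and $\ell\in W^*$, and put $R:=\Vert\ell\Vert_H/2$. For a suitable $\theta\in\R$, the function $f=\cos(\frac12\langle w,\ell\rangle+\theta)$ satisfies
\begin{equation}\label{cos}
\int_W(f^2-f\circ_\alpha f)d\rho\geq\frac12\big(e^{(1-\alpha)R^2}-1\big)|\widehat\rho(\ell)|.
\end{equation}
Consequently, if $\rho$ satisfies (\ref{B}) with constant $C$, then
\begin{equation}\label{decay}
|\widehat\rho(\ell)|\leq\Big(1+\frac C2\Vert\ell\Vert_H^2\Big)e^{-(1-\alpha)\Vert\ell\Vert_H^2/4},\qquad\ell\in W^*.
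\end{equation}
\end{proposition}

\begin{proof}
By (\ref{product}),
\[
f^2-f\circ_\alpha f=\tfrac12\big(1-e^{-(1-\alpha)R^2}\big)-\tfrac12\big(e^{(1-\alpha)R^2}-1\big)\cos(\langle w,\ell\rangle+2\theta).
\]
Choosing $\theta$ so that the last cosine has integral $-|\widehat\rho(\ell)|$ gives (\ref{cos}). Then (\ref{decay}) follows from $\Vert Df\Vert_H\leq R$ and $|\widehat\rho|\leq1$.
\end{proof}

Next we show that trigonometric functionals of short loops detect $\Omega$ and $J$.

\begin{proposition}\label{loops}
Assume (A). There is $C$ such that, for all sufficiently small $\tau$ and all $s\in[0,T-\tau]$, the kernels $K^g_{s,\tau}$ are continuous, $0<K^1_{s,\tau}\leq C$, and
\begin{equation}\label{expansion}
\big|\tau^{-\kappa}K^g_{s,\tau}(x,x)-\Phi(s,x)\big|\leq C\sqrt\tau\,(1+|x|)^4,\qquad x\in\R^d,
\end{equation}
in each of the following cases, where $c_1,c_2>0$ are numerical constants:
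\begin{itemize}
\item[(a)] $g=1$, $\kappa=0$, $\Phi=1$;
\item[(b)] $g=\sin(\beta^i_{2/3})\sin(\beta^j_{1/3})$ with $i\neq j$, $\kappa=1$, $\Phi=c_1\Omega_{ij}$;
\item[(c)] $g=\sin(\beta^i_{1/2})$, $\kappa=3/2$, $\Phi=-c_2J_i$, provided $\Omega$ does not depend on $x$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $|b(s+\tau r,\omega_r)|\leq C(m+\sqrt\tau S)$ for all $r$ and some number $m$. Write $L=M+Y$, where $M=\sqrt\tau\int b\cdot d\widetilde B$. Then
\[
\langle M\rangle+|Y|\leq C\big(m|y-x|+|y-x|^2+\tau m^2+\sqrt\tau\,mS+\tau S^2\big).
\]
The Cauchy--Schwarz inequality gives $\E e^{pL}\leq(\E e^{2p^2\langle M\rangle+2pY})^{1/2}$. Since $S$ has Gaussian tails, for small $\tau$ and $|p|\leq2$ we get
\begin{equation}\label{moment}
\E e^{pL}\leq C\exp\big\{C(m|y-x|+|y-x|^2+\tau m^2)\big\}.
\end{equation}
We may always take $m=1+|x|+|y|$. As $L$ is continuous in probability in $(x,y)$, the kernels are continuous by uniform integrability.

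To bound $K^1_{s,\tau}$, let $\vartheta$ solve $\dot\vartheta_t=b(t,\vartheta_t)$ with $\vartheta_s=x$. The process $X-\vartheta$ has drift $b(t,\vartheta_t+z)-b(t,\vartheta_t)$, which is bounded by $C|z|$. Apply (\ref{kernel}) and (\ref{moment}) to this drift, with endpoints $0,z$ and $m=|z|$. We obtain
\[
K^1_{s,\tau}(x,\vartheta_{s+\tau}+z)\leq Ce^{-|z|^2/(2\tau)+C|z|^2}\leq C.
\]

Now let $y=x$ and $m=1+|x|$. If $m>\tau^{-1/2}$, then (\ref{expansion}) follows from $|K^g_{s,\tau}|\leq C$ and $|\Phi|\leq Cm$. So let $m\leq\tau^{-1/2}$. With $b$ and its derivatives evaluated at $(s,x)$, Taylor's formula reads
\[
b(s+\tau r,\omega_r)=b+\sqrt\tau\,\nabla b\,\beta_r+\tau\big(r\partial_tb+\tfrac12\nabla^2b[\beta_r,\beta_r]\big)+O\big(\tau^{3/2}m(1+S)^3\big).
\]
Since $\int_0^1d\beta=0$, the Burkholder--Davis--Gundy inequality gives $L=\tau L_1+\tau^{3/2}L_2+O(\tau^2m^2)$ in $\mathcal{L}^4$, where
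\begin{align*}
L_1&=\int_0^1\nabla b\,\beta\cdot d\beta-\tfrac12|b|^2=\tfrac12\int_0^1\Omega\beta\cdot d\beta-\tfrac12\big(\operatorname{div}b+|b|^2\big),\\
L_2&=\int_0^1\big(r\partial_tb+\tfrac12\nabla^2b[\beta,\beta]\big)\cdot d\beta-\int_0^1b\cdot\nabla b\,\beta\,dr.
\end{align*}
The second expression for $L_1$ comes from It\^o's formula. We have $\Vert L\Vert_4\leq C\tau m^2$ and, by (\ref{moment}), $\Vert e^{|L|}\Vert_2\leq C$. Therefore
\begin{equation}\label{eL}
e^L=1+\tau L_1+\tau^{3/2}L_2+O(\tau^2m^4)\quad\mbox{in }\mathcal{L}^1.
\end{equation}
This proves (a).

In case (b) we have $\E g=0$. The coordinates of $\beta$ are independent and symmetric, and $\int\beta^id\beta^j=-\int\beta^jd\beta^i$. Hence $\E[gL_1]=\Omega_{ij}\E[g\int\beta^jd\beta^i]$. Let $\Lambda_a$ be the tent function on $[0,1]$ with peak $\Lambda_a(a)=1$. Given $\beta^j_{1/3}=u$ and $\beta^i_{2/3}=v$, the mean of $\int\beta^jd\beta^i$ is $uv\int\Lambda_{1/3}d\Lambda_{2/3}=\frac38uv$. Since $\E[Z\sin Z]>0$ for every nondegenerate centered Gaussian $Z$, we get $\E[gL_1]=c_1\Omega_{ij}$ with $c_1>0$. Now (b) follows from (\ref{eL}).

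In case (c) the tensor $\partial_j\partial_kb_i$ is symmetric in all three indices. It\^o's formula for $\nabla^2b[\beta,\beta]\cdot\beta$ then gives $\int\nabla^2b[\beta,\beta]\cdot d\beta=-\int\Delta b\cdot\beta\,dr$. Also $\int r\,d\beta=-\int\beta\,dr$, so that
\[
L_2=-J\cdot\int_0^1\beta_rdr.
\]
Under $\beta\mapsto-\beta$ the functional $g$ is odd and $L_1$ is even. Thus $\E g=\E[gL_1]=0$, while $\E[gL_2]=-\frac12J_i\,\E[\beta^i_{1/2}\sin\beta^i_{1/2}]$. Again (\ref{eL}) concludes the proof.
\end{proof}

The last preliminary result describes the exceptional drifts. If $b$ is of Bene\v{s} type, the matrices $\Omega$ and $\nabla J$ depend only on time, and we set
\begin{equation}\label{q}
q(h):=\int_0^T\big(|\dot h|^2+h\cdot\Omega\dot h+h\cdot\nabla J\,h\big)dt,\qquad h\in\mathcal{D}_T:=C_c^\infty(]0,T[;\R^d).
\end{equation}

\begin{proposition}\label{benes}
Assume (A) and let $b$ be of Bene\v{s} type on $[0,T]$.
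\begin{itemize}
\item[(a)] On each finite dimensional subspace $E\subset\mathcal{D}_T$ the form $q$ is positive definite, and the Gaussian measure $\gamma_E$ on $E$ with density proportional to $e^{-q/2}$ is a factor of $\rho_T$.
\item[(b)] For each $h\in\mathcal{D}_T$ there is $\ell_h\in W^*$ such that $\langle h,\ell_h\rangle_H=q(h)$ and, under $\rho_T$, the variable $\langle w,\ell_h\rangle$ is Gaussian with variance $q(h)$.
\end{itemize}
\end{proposition}

\begin{proof}
The field $b-\frac12\Omega x$ has a symmetric Jacobian, so it equals $\nabla U$ for a smooth $U$. Put $V:=\partial_tU+\frac12\Delta U+\frac12|b|^2$. Then $J=\frac12\dot\Omega x+\nabla V$, so $V(t,\cdot)$ is a polynomial of degree at most two, and $h\cdot\nabla^2V h=h\cdot\nabla J\,h$. By It\^o's formula,
\begin{equation}\label{gauge}
\log\xi(w)=U(T,w_T)-U(0,0)+\frac12\int_0^T\Omega w\cdot dw-\int_0^TV(t,w_t)dt.
\end{equation}
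A translation by $h\in\mathcal{D}_T$ leaves $w_T$ unchanged. Expanding the remaining terms, we find almost surely
\begin{equation}\label{shift}
\xi(w+h)e^{-\langle w,h\rangle-\Vert h\Vert_H^2/2}=\xi(w)e^{-\langle w,\ell_h\rangle-c_h-q(h)/2},
\end{equation}
where $c_h=\int\nabla V(t,0)\cdot h\,dt$ and
\[
\langle w,\ell_h\rangle=\int_0^T\big(\dot h-\tfrac12\Omega h\big)\cdot dw+\int_0^T\big(\nabla^2Vh+\tfrac12\Omega\dot h\big)\cdot w\,dt.
\]
Integration by parts shows that $\ell_h\in W^*$, and taking $w=h$ gives $\langle h,\ell_h\rangle_H=q(h)$. By the Cameron--Martin theorem the left side of (\ref{shift}) has integral one with respect to $\mu$. Replacing $h$ by $rh$, $r\in\R$, we obtain the Laplace transform of $\langle w,\ell_h\rangle$ under $\rho_T$, which proves (b).

For (a), write $\mu$ as the product of the standard Gaussian measure on $E$ and a Gaussian measure on a complement of $E$. By (\ref{shift}) and Fubini's theorem, the conditional density of $\rho_T$ on almost every translate of $E$ is $e^{-q/2}$ times the exponential of an affine function. It is integrable, so $q$ is positive definite on $E$ and the conditional law is a translate of $\gamma_E$. A mixture of translates of $\gamma_E$ has $\gamma_E$ as a factor.
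\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Assume (A), and let $\rho_T$ be the law of (\ref{sde}) on $[0,T]$.
\begin{itemize}
\item[(a)] If $b$ is not of Bene\v{s} type on $[0,T]$, there are $C<\infty$ and $\ell_n\in W^*$ with $\Vert\ell_n\Vert_H\to\infty$ such that
\[
|\widehat\rho_T(\ell_n)|\geq\exp\big\{-C\Vert\ell_n\Vert_H\log\Vert\ell_n\Vert_H\big\}.
\]
\item[(b)] The scalar drift $b(x)=\sin x$ is not of Bene\v{s} type, and for it
\[
|\widehat\rho_T(\ell)|\leq\exp\Big\{-\frac{1}{2\sqrt T}\Vert\ell\Vert_H\log\Vert\ell\Vert_H+C\Vert\ell\Vert_H\Big\},\qquad\Vert\ell\Vert_H\geq1.
\]
\item[(c)] If $b$ is of Bene\v{s} type on $[0,T]$ and $0<T'<T$, there is $c>0$ such that $|\widehat\rho_{T'}(\ell)|\leq e^{-c\Vert\ell\Vert_H^2}$ for all $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that the conclusion is false. Then for every $A>0$,
\begin{equation}\label{absurd}
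|\widehat\rho_T(\ell)|\leq e^{-A\Vert\ell\Vert_H\log\Vert\ell\Vert_H}\quad\mbox{whenever $\Vert\ell\Vert_H$ is large enough.}
\end{equation}

\emph{Step 1: five changes of sign.}
If $\Omega$ depends on $x$, we use case (b) of Proposition \ref{loops}; otherwise we use case (c). A bounded polynomial is constant, and a polynomial of linear growth is affine. We can therefore choose the indices, a time $s_0\in\,]0,T[$, a point $x_*$ and a unit vector $e$ so that
\[
r\mapsto\Phi(s_0,x_*+re)
\]
is not a polynomial. Its divided difference at some six points $r_0<\dots<r_5$ is then nonzero. Moving $x_*$ along the line, we may take $r_0=0$.

The data $(-1)^k$ also have a nonzero divided difference at these points. Hence there is a polynomial $P$ of degree at most four such that $\Phi(s_0,x_*+r_ke)-P(r_k)$ is a fixed nonzero multiple of $(-1)^k$. After changing the signs of $g$, $\Phi$ and $P$ if necessary, continuity gives $\lambda>0$ and $\theta\in\,]0,T-s_0[$ such that
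\begin{equation}\label{signs}
(-1)^k\big(\Phi(s,x_*+r_ke)-P(r_k)\big)>3\lambda,\qquad 0\leq k\leq5,\quad s\in[s_0,s_0+\theta].
\end{equation}
By (\ref{absurd}), $X_{s_0}$ has a bounded continuous density $p_0$. It is positive almost everywhere, because $\rho_T$ is equivalent to $\mu$. Since (\ref{signs}) survives a small change of $x_*$, we may assume that $p_0(x_*)>0$.

All these objects are now fixed. Let $0<\varepsilon<\min(1,1/r_5)$, and let $N$ be an integer which is large in terms of $\varepsilon$. Below, $C$ depends on neither $\varepsilon$ nor $N$, while $C_\varepsilon$ may depend on $\varepsilon$.

\emph{Step 2: a function with $5N$ zeros.}
Put $\tau:=\theta/N$, $s_j:=s_0+j\tau$ and $K^g_j:=K^g_{s_j,\tau}$ for $0\leq j<N$. Let $P_j:=P+a_j$, with numbers $a_j\in[0,\lambda]$ to be chosen, and define
\[
\psi_j(r):=\tau^{-\kappa}K^g_j(x,x)-P_j(r)K^1_j(x,x),\qquad x=x_*+re.
\]
By Proposition \ref{loops} and (\ref{signs}), the functions $\psi_j$ are continuous and satisfy
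\[
(-1)^k\psi_j(r_k)\geq\lambda\quad(0\leq k\leq5),\qquad|\psi_j(r)|\leq C(1+|r|)^4\quad(r\in\R).
\]
So we can select five zeros of each $\psi_j$ in $]0,r_5[$. Since $K^1_j>0$, a given point is a zero of $\psi_j$ for at most one value of $a_j$. Choosing the $a_j$ one after another, we make all $5N$ selected zeros distinct. They are zeros of
\[
F(r):=\Big(\frac{\sin\varepsilon r}{\varepsilon r}\Big)^{4N}p_0(x_*+re)\prod_{j=0}^{N-1}\psi_j(r).
\]
Using $(1+|r|)\,|\sin(\varepsilon r)/(\varepsilon r)|\leq2/\varepsilon$, we also have
\begin{equation}\label{real}
F(0)\geq p_0(x_*)\lambda^N,\qquad\sup_{r\in\R}|F(r)|\leq(C\varepsilon^{-4})^N.
\end{equation}

\emph{Step 3: the high frequencies of $F$.}
Expanding the product, we write
\begin{equation}\label{F}
F(r)=\Big(\frac{\sin\varepsilon r}{\varepsilon r}\Big)^{4N}\sum_{I\subset\{0,\dots,N-1\}}\tau^{-\kappa|I|}f_I(x_*+re)\prod_{j\notin I}\big(-P_j(r)\big),
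\end{equation}
where
\[
f_I(x):=p_0(x)\prod_{j\in I}K^g_j(x,x)\prod_{j\notin I}K^1_j(x,x).
\]
Let $\eta\in\R^{Nd}$ be the vector of the normalized increments $\tau^{-1/2}(X_{s_j+\tau}-X_{s_j})$. Consider the image under $(X_{s_0},\eta)$ of the signed measure $\prod_{j\in I}g(\beta^{s_j,\tau})\,d\rho_T$. By the Markov property and (\ref{kernel}), it has a continuous density, whose value at $(x,0)$ is $(2\pi)^{-Nd/2}f_I(x)$. Its Fourier transform is
\[
\chi_I(u,v)=\E\Big[e^{iu\cdot X_{s_0}+iv\cdot\eta}\prod_{j\in I}g(\beta^{s_j,\tau})\Big].
\]
Write each sine in terms of exponentials. Then $\chi_I(u,v)$ becomes a linear combination of values $\widehat\rho_T(\ell)$, and the moduli of the coefficients add up to one. Under $\mu$, the position at time $s_0$, the increments and the bridges are independent. Every $\ell$ which occurs therefore satisfies
\[
\Vert\ell\Vert_H^2\geq s_0|u|^2+|v|^2.
\]
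By (\ref{absurd}), $\chi_I$ is integrable, and Fourier inversion gives
\begin{equation}\label{inversion}
f_I(x)=(2\pi)^{-d-Nd/2}\int_{\R^d}\int_{\R^{Nd}}e^{-iu\cdot x}\chi_I(u,v)\,dv\,du.
\end{equation}
This formula extends $f_I$, and hence $F$, to an entire function.

Split the integral (\ref{inversion}) according to $|u|\leq\varepsilon N$ and $|u|>\varepsilon N$. This gives $f_I=f_I^{\rm lo}+f_I^{\rm hi}$ and, through (\ref{F}), $F=F^{\rm lo}+F^{\rm hi}$. In the second region we have $\Vert\ell\Vert_H\geq c(|u|+|v|)\geq\sqrt N$. Since $A$ in (\ref{absurd}) is arbitrary, for $N$ large and all $I$ we get
\[
|\chi_I(u,v)|\leq N^{-(1+(d+3)/\varepsilon)(|u|+|v|)}\leq N^{-(d+3)N}N^{-|u|}e^{-|v|},\qquad|u|>\varepsilon N.
\]
Moreover $\int_{\R^n}e^{-|v|}dv\leq(2n)^n$. On the strip $|\operatorname{Im}z|\leq1/\varepsilon$ it follows, for $N$ large, that
\[
|f_I^{\rm hi}(x_*+ze)|\leq(2Nd)^{Nd}N^{-(d+3)N}\int_{\R^d}N^{-|u|}e^{|u|/\varepsilon}du\leq N^{-2N}.
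\]
On the same strip $|\sin(\varepsilon z)/(\varepsilon z)|\leq C_\varepsilon/(1+|z|)$, which compensates the growth of the $P_j$. As $\kappa\leq3/2$, formula (\ref{F}) yields
\begin{equation}\label{high}
|F^{\rm hi}(z)|\leq C_\varepsilon^NN^{3N/2}N^{-2N}\leq1,\qquad|\operatorname{Im}z|\leq1/\varepsilon.
\end{equation}

\emph{Step 4: the contradiction.}
The function $F^{\rm lo}$ is entire of exponential type at most $5\varepsilon N$. By (\ref{real}) and (\ref{high}), it is bounded on $\R$ by $(C\varepsilon^{-4})^N$. An entire function $G$ of exponential type at most $a$ satisfies $|G(z)|\leq e^{a|\operatorname{Im}z|}\sup_\R|G|$ \cite[Theorem 6.2.4]{Boas}. Together with (\ref{high}), this gives
\[
\max_{|z|=1/\varepsilon}|F(z)|\leq(C\varepsilon^{-4})^N.
\]
Apply Jensen's formula on the disc of radius $1/\varepsilon$, keeping only the $5N$ zeros found in Step 2:
\[
p_0(x_*)\lambda^N\leq F(0)\leq(\varepsilon r_5)^{5N}(C\varepsilon^{-4})^N=(Cr_5^5\varepsilon)^N.
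\]
Letting $N\to\infty$, we obtain $\lambda\leq Cr_5^5\varepsilon$. This is false for small $\varepsilon$, and (a) is proved.

(b) Here $J=\sin x\cos x-\frac12\sin x$, which is not affine. It\^o's formula gives
\[
\xi(w)=\exp\Big\{1-\cos w_T-\frac12\int_0^T(\sin^2w_t+\cos w_t)dt\Big\}.
\]
Write $\ell=Rh$ with $\Vert h\Vert_H=1$, so that $\sup_t|h_t|\leq\sqrt T$. The function $z\mapsto\xi(w+zh)$ is entire, with modulus at most $\exp(Ce^{2\sqrt T|\operatorname{Im}z|})$ uniformly in $w$. In the Gaussian integral along $h$, move the contour to $\R+iy$ with $y\geq0$. This gives
\[
|\widehat\rho_T(\ell)|\leq\exp\big\{-Ry+y^2/2+Ce^{2\sqrt Ty}\big\},
\]
and it remains to choose $y=(\log R)/(2\sqrt T)$.

(c) Let $\ell\neq0$ be a functional of the path on $[0,T']$. Proposition \ref{benes}(a), with $E=\R h$, gives
\[
|\widehat\rho_{T'}(\ell)|\leq\exp\Big\{-\frac{\langle h,\ell\rangle_H^2}{2q(h)}\Big\}\leq\exp\Big\{-c\,\frac{\langle h,\ell\rangle_H^2}{\Vert h\Vert_H^2}\Big\},\qquad 0\neq h\in\mathcal{D}_T.
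\]
By density, the last bound holds for every nonzero $h\in H$ with $h_T=0$. Take $h$ equal to the Cameron--Martin path representing $\ell$ on $[0,T']$, and affine on $[T',T]$. Then $\langle h,\ell\rangle_H=\Vert\ell\Vert_H^2$ and $\Vert h\Vert_H^2\leq\frac{T}{T-T'}\Vert\ell\Vert_H^2$, which proves (c).
\end{proof}

Outside the Bene\v{s} class, both the conclusion of the theorem in \cite{DLS} and its regularity hypothesis fail in a quantitative way.

\begin{corollary}\label{cor}
Assume (A), and suppose that $b$ is not of Bene\v{s} type on $[0,T]$.
\begin{itemize}
\item[(a)] For every $\alpha\in[0,1[$ there are $R_n\to\infty$ and $f^{(n)}\in\mathcal{T}$, with $\Vert D^kf^{(n)}\Vert_{H^{\otimes k}}\leq R_n^k$ everywhere for all $k\geq0$, such that
\[
\int_W\big((f^{(n)})^2-f^{(n)}\circ_\alpha f^{(n)}\big)d\rho_T\geq\exp\big\{(1-\alpha)R_n^2-CR_n\log R_n\big\}.
\]
Thus (\ref{B}) fails for every constant, even if finitely many higher derivatives are added to its right side.
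\item[(b)] If $\xi\in\mathcal{L}^2(W,\mu)$, then $\sum_{n\geq1}e^{M\sqrt n\log n}\Vert\xi_n\Vert_2^2=\infty$ for some $M<\infty$. In particular, $\xi$ belongs to no $\mathcal{G}_\lambda$ with $\lambda>1$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from (\ref{cos}) and Theorem \ref{main}(a). For (b), let $R=\Vert\ell\Vert_H$. The squared norms of the chaos components of $e_\ell$ are the Poisson weights $e^{-R^2}R^{2n}/n!$. Those with $n\leq R^2/4$ add up to at most $e^{-cR^2}$. If the series converges for a given $M$, the Cauchy--Schwarz inequality therefore gives, for large $R$,
\[
|\widehat\rho_T(\ell)|^2\leq C\big(e^{-cR^2}+e^{-MR\log(R/2)}\big).
\]
For large $M$ this contradicts Theorem \ref{main}(a).
\end{proof}

\subsection{The diffusions which satisfy the inequality, and an example without Gaussian factor}

Theorem \ref{main} reduces the question for diffusions to a property of the quadratic form (\ref{q}). In the next statement the substantial implication is the necessity of (ii). The passage from (iii) to (iv) is a short consequence of the integral representation of the $\alpha$-product in \cite[Section 4]{DLS2}, and we verify the case we need.

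\begin{theorem}\label{class}
Let $b$ be defined on $[0,\infty[\times\R^d$ and satisfy (A) for every $T$. Fix $\alpha\in[0,1[$ and put $\sigma:=(1-\alpha)/2$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $T$, the measure $\rho_T$ satisfies (\ref{B}) with some finite constant $C_T$.
\item[(ii)] The drift is of Bene\v{s} type on every $[0,T]$, and for all $h\in C_c^\infty(]0,\infty[;\R^d)$,
\[
\int_0^\infty\big(h\cdot\Omega\dot h+h\cdot\nabla J\,h\big)dt\leq\frac{1+\alpha}{1-\alpha}\int_0^\infty|\dot h|^2dt.
\]
\item[(iii)] For every $T$, the measure $\mu_\sigma$ is a factor of $\rho_T$.
\item[(iv)] For every $T$, the measure $\rho_T$ satisfies (\ref{B}) with $C=1-\alpha$.
\end{itemize}
If $b$ does not depend on time, these conditions hold if and only if every $\rho_T$ has the form $\mu\star\nu_T$.
\end{theorem}

\begin{proof}
Note that the inequality in (ii) reads $q(h)\leq\sigma^{-1}\Vert h\Vert_H^2$.

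(i)$\Rightarrow$(ii). By (\ref{decay}) and Theorem \ref{main}(a), the drift is of Bene\v{s} type. Proposition \ref{benes}(b) gives $|\widehat\rho_T(u\ell_h)|=e^{-u^2q(h)/2}$. Comparing with (\ref{decay}) as $u\to\infty$, we find $\sigma\Vert\ell_h\Vert_H^2\leq q(h)$. Hence
\[
q(h)^2=\langle h,\ell_h\rangle_H^2\leq\sigma^{-1}\Vert h\Vert_H^2\,q(h).
\]

(ii)$\Rightarrow$(iii). Let $T'>T$, and let $E_n\subset\mathcal{D}_{T'}$ be increasing finite dimensional spaces whose union is dense in the Cameron--Martin norm. By (ii), the Gaussian measure on $E_n$ with covariance $\sigma$ times the identity is a factor of $\gamma_{E_n}$, hence of $\rho_{T'}$. By the It\^o--Nisio theorem, these measures converge weakly to the law of $\sqrt\sigma(B_t-\frac{t}{T'}B_{T'})$. The restriction of this law to $[0,T]$ is therefore a factor of $\rho_T$. It converges to $\mu_\sigma$ as $T'\to\infty$.

(iii)$\Rightarrow$(iv). Let $\rho_T=\mu_\sigma\star\nu$ and $f^y(w):=f(y+\sqrt\sigma w)$. Checking on exponentials with (\ref{product}), we see that
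\[
\int_Wf\circ_\alpha f\,d\rho_T=\int_W\int_Wf^y(w)f^y(-w)\,d\mu(w)\,d\nu(y).
\]
The left side of (\ref{B}) is thus twice the $\nu$-average of the squared norm of the odd part of $f^y$. That squared norm is at most the variance of $f^y$. The Gaussian Poincar\'e inequality gives (\ref{B}) with $C=2\sigma$.

Clearly (iv) implies (i). Finally, let $b$ be independent of time and assume (ii). For $h^a(t):=h(t/a)$ we have
\[
0\leq q(h^a)=\frac1a\Vert h\Vert_H^2+\int h\cdot\Omega\dot h\,dt+a\int h\cdot\nabla J\,h\,dt\leq\frac{1}{\sigma a}\Vert h\Vert_H^2.
\]
Letting $a\to\infty$ shows that both integrals vanish, so $q(h)=\Vert h\Vert_H^2$. The proof of (ii)$\Rightarrow$(iii) now applies with $1$ in place of $\sigma$, and $\mu$ is a factor of $\rho_T$. Conversely, this property implies (iii).
\end{proof}

\begin{remark}
For $d=1$ and $b(x)=-x$ we have $J=x$. The proof shows that the Ornstein--Uhlenbeck law violates (\ref{B}), for every constant, as soon as $T>\pi\sqrt{(1+\alpha)/(1-\alpha)}$. For $b(t,x)=ax/(1+t)$ we have $J=a(a-1)x/(1+t)^2$. By Hardy's inequality, whose sharp constant is $4$, condition (ii) then holds exactly when $(2a-1)^2\leq2/(1-\alpha)$.
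\end{remark}

Our last result shows that the implication from (iv) to (iii) is not a formal consequence of (\ref{B}).

\begin{proposition}\label{example}
Let $(H,W,\mu)$ be an abstract Wiener space, and let $x_j=\langle w,k_j\rangle$, where $k_1,k_2\in W^*$ are orthonormal in $H$. The measure
\[
d\rho:=\tfrac12(x_1^2+x_2^2)\,d\mu
\]
satisfies (\ref{B}) with $C=1-\alpha$ for every $\alpha\in[0,1]$. However, no $\mu_\sigma$ with $\sigma>0$ is a factor of $\rho$.
\end{proposition}

\begin{proof}
The continuous density of $(x_1,x_2)$ under $\rho$ vanishes at the origin, which excludes a factor $\mu_\sigma$.

Put $A_\alpha(f):=\int f\circ_\alpha f\,d\rho$. By (\ref{product}), $\frac{d}{d\alpha}A_\alpha(f)=\sum_jA_\alpha(\partial_jf)$, where the derivatives are taken along an orthonormal basis of the span of the frequencies of $f$. Integrating from $\alpha$ to $1$, we see that it suffices to prove
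\begin{equation}\label{left}
A_\alpha(f)\leq A_1(f)=\int_Wf^2d\rho,\qquad f\in\mathcal{T},\quad\alpha\in[0,1].
\end{equation}
Recall that $\int f\circ_\alpha g\,d\mu=\sum_n\alpha^n\int f_ng_nd\mu$. Expand $f$ in normalized Hermite polynomials of the coordinates orthogonal to $k_1,k_2$. Then $A_\alpha(f)$ is the sum of the values of $A_\alpha$ at the coefficients, which are trigonometric polynomials in $(x_1,x_2)$, with weights $\alpha^n\in[0,1]$. So we may assume that $W=\R^2$.

Gaussian integration by parts gives $\int G\,d\rho=\int(G+\frac12\Delta G)d\mu$, and the Leibniz rule holds for $\circ_\alpha$. With $a_n:=1-\alpha^n$ for $n\geq1$ and $a_0:=0$, we obtain
\begin{equation}\label{jacobi}
A_1(f)-A_\alpha(f)=\sum_{n\geq1}\Big((a_n+na_{n-1})\Vert f_n\Vert_2^2+a_n\int f_n\,\Delta f_{n+2}\,d\mu\Big).
\end{equation}
The orthonormal complex Hermite polynomials satisfy $\Delta H_{j,k}=2\sqrt{jk}\,H_{j-1,k-1}$. Let $\delta_n$ be $0$ for even $n$ and $1$ for odd $n$. If $j+k=n+2$, then $4jk\leq(n+2-\delta_n)(n+2+\delta_n)$. Consequently
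\[
2\Big|\int f_n\,\Delta f_{n+2}\,d\mu\Big|\leq(n+2-\delta_n)\Vert f_n\Vert_2^2+(n+2+\delta_n)\Vert f_{n+2}\Vert_2^2.
\]
Insert this into (\ref{jacobi}). In the resulting lower bound, the coefficient of $\Vert f_1\Vert_2^2$ is zero. For $n\geq2$, the coefficient of $\Vert f_n\Vert_2^2$ is
\[
\frac n2(2a_{n-1}-a_n-a_{n-2})+\frac{\delta_n}{2}(a_n-a_{n-2}).
\]
This is nonnegative, because $(a_n)$ is nondecreasing and concave. Thus (\ref{left}) holds.
\end{proof}

\begin{remark}
The example also shows that Theorem \ref{class} needs all time horizons. Fix $T$, let $d=2$ and $0<\varepsilon<1$, and take
\[
b(t,x)=\nabla\log\Big(\varepsilon+(1-\varepsilon)\frac{|x|^2+2(T-t)}{2T}\Big).
\]
This drift satisfies (A) on $[0,T]$, and $\xi=\varepsilon+(1-\varepsilon)|w_T|^2/(2T)$. Since (\ref{B}) is linear in $\rho$, it holds for $\rho_T$ with $C=1-\alpha$. As $\varepsilon\to0$, these laws converge to the measure of Proposition \ref{example}. Hence, for fixed $\alpha<1$ and small $\varepsilon$, the measure $\mu_{(1-\alpha)/2}$ is not a factor of $\rho_T$.
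\end{remark}

\end{document}
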